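# Imitating Past Successes is Near-Optimal if Accidents Count for Less

Claude

*Autonomous unpublished manuscript*

## Abstract

Outcome-conditioned behavioral cloning (OCBC) relabels each episode with the outcome it produced and imitates the result. In stochastic environments this can make the policy worse, and existing optimality guarantees for the iterated method require nearly deterministic dynamics. We determine its worst-case performance in arbitrary environments. We do the same for a one-parameter modification, in which episodes that missed their command receive weight $\lambda$ in the imitation loss. For history-dependent policies, the long-run failure probability is at most $1/(1-\lambda)$ times the optimum, and this factor is exact. Halving the weight therefore gives a 2-approximation, for any horizon and any number of tasks. Standard OCBC ($\lambda=1$) guarantees each task a fraction of its optimal success rate, and this fraction is exactly the probability of commanding the task. For Markov policies, no such guarantee holds at any $\lambda>0$. We also give bounds for inexact learning and finite samples, in which the number of tasks does not appear.

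## 1 Introduction

An episode that misses its goal still demonstrates how to reach whatever it did reach [1]. Many reinforcement learning (RL) algorithms are built on this observation: they collect episodes, label each with its outcome, and train a conditional policy by maximum likelihood [2, 3, 4]. Following Eysenbach et al. [5], we call this recipe *outcome-conditioned behavioral cloning* (OCBC). It needs no critic, model or importance weights.

The recipe cannot distinguish skill from luck. It can settle on suboptimal policies in stochastic environments [6, 7], and successive rounds can keep lowering the return [5]. Proposed repairs add learned critics or representations [7, 8, 9], or base their guarantee on discarding relabeled episodes whose likelihood ratios are far from one [5]. Positive results for OCBC itself assume deterministic or nearly deterministic dynamics, whether they concern one round [3, 10] or many [11].

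Two basic questions have thus remained open. Does iterated OCBC guarantee anything, relative to the optimal policy, in a general environment? And can relabeling and imitation alone maximize reward?

We answer both by changing the quantity that is tracked. The return need not improve from round to round, so we instead bound the *total weight of the training data*. If a history-dependent policy repeatedly imitates its own successes together with any other data, then in the long run this total weight is at least the optimal success probability. The other data can therefore cost no more than its own weight. Call an episode an *accident* if its outcome differs from its command. Standard OCBC gives accidents full weight, so they can make up any shortfall in successes. With any smaller weight $\lambda$, they cannot.

Our main contribution is the exact worst case for every $\lambda$ (Theorem 3.2 and Proposition 3.3). The failure probability is within a factor $1/(1-\lambda)$ of optimal. A task commanded with probability $p$ attains a fraction $p/(p+\lambda(1-p))$ of its optimal success rate. To our knowledge, these are the first comparisons between iterated OCBC and the optimal policy that hold in every stochastic environment. We show that they depend on the policy having memory, even when the state is fully observed. We then show why accidents are worth keeping: they allow guarantees under function approximation and sampling error that do not degrade with the number of tasks.

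## 2 Preliminaries

An episode begins with an observation $s_0$. After each action from a finite set $\mathcal A$, the environment either emits another observation or stops and announces an outcome in $\mathcal E$. Observations and outcomes range over countable sets, and their probabilities may depend on the whole history $h$. We write $o(\tau)$ for the outcome of episode $\tau$ and $|\tau|$ for its number of actions. We assume that $\mathbb E|\tau|\le H$ under every policy, and set $D=H\log|\mathcal A|$.

Each outcome is also a task. A command $e\sim p$ is drawn before each episode and shown only to the policy $\pi(a\mid h,e)$. Outcomes with $p(e)=0$ are allowed. Episode $\tau$ has probability $\pi(\tau\mid e)P(\tau)$, where $\pi(\tau\mid e)=\prod_t\pi(a_t\mid h_t,e)$ and $P(\tau)$ collects the environment's factors. The success and failure probabilities are

$$V(\pi,e)=\sum_{\tau:\,o(\tau)=e}\pi(\tau\mid e)P(\tau),\qquad J(\pi)=\sum_e p(e)V(\pi,e),\qquad L(\pi)=1-J(\pi).$$

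Their optimal values are $V^*(e)$, $J^*$ and $L^*$.

This model contains the discounted problem of [5]: stop after each action with probability $1-\gamma$ and announce the label of the current state. Then $H=1/(1-\gamma)$. When the labels are the states themselves,

$$\frac{L(\pi)}{1-\gamma}=\mathbb E\sum_{t\ge0}\gamma^t\,\mathbf 1\{s_t\ne e\},\tag{1}$$

which is the usual discounted shortest-path cost.

A *mixture* of policies draws one of them at the start of each episode. It is equivalent to a history-dependent policy whose likelihood $\pi(\tau\mid e)$ is the corresponding convex combination [12]. The class of all policies is closed under mixing. The class of Markov policies is not.

### 2.1 Weighted OCBC

Let $\pi[\tau]=\pi(\tau\mid o(\tau))$ be the likelihood of a relabeled episode. The episodes generated by $\pi$ divide into successes and accidents, with probabilities

$$x^\pi(\tau)=p(o(\tau))\,\pi[\tau]\,P(\tau),\qquad f^\pi(\tau)=\sum_{e\neq o(\tau)}p(e)\,\pi(\tau\mid e)\,P(\tau).$$

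Writing $\|\mu\|=\sum_\tau\mu(\tau)$, we have $\|x^\pi\|=J(\pi)$ and $\|f^\pi\|=L(\pi)$. Given nonnegative weights $\mu$ on episodes, the imitation objective is

$$\mathcal F(\pi;\mu)=\sum_\tau\mu(\tau)\log\pi[\tau].$$

We abbreviate $x_k=x^{\pi_k}$ and $f_k=f^{\pi_k}$.

> **Algorithm 1: Weighted OCBC**, with $\lambda\in[0,1]$. Start from the uniform policy $\pi_0$. For $k=0,1,\dots$:
>
> 1. Run $\pi_k$ on commands $e\sim p$, and relabel each episode with its outcome.
> 2. Give successes weight $1$ and accidents weight $\lambda$, so that $\mu_k=x_k+\lambda f_k$.
> 3. Set $\pi_{k+1}\in\arg\max_\pi\mathcal F(\pi;\mu_k)$.

Standard OCBC is the case $\lambda=1$. Unless stated otherwise, the maximum is over all policies. It is attained by the Bayes-optimal sequence model, which predicts the action from the history and the outcome. It is finite because the uniform policy scores at least $-D$.

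## 3 Relating Iterated OCBC to Optimal Control

This section studies exact updates. We first give a bound for arbitrary training data and then specialize it to relabeled data. The counterexamples are in Sec. 5, and all other proofs are in Appendix A.

### 3.1 What does iterated imitation guarantee?

Let $\mu(e)$ denote the total weight of episodes with outcome $e$.

**Lemma 3.1.** *Let $\Pi$ be closed under mixing and let $\pi_0$ be uniform. In each round let $\mu_k\ge x_k$ be any weights with finite total, and let $\pi_{k+1}$ maximize $\mathcal F(\cdot\,;\mu_k)$ over $\Pi$, with finite value. Then for every $\pi^*\in\Pi$ and $K\ge1$,*

$$\frac1K\sum_{k=0}^{K-1}\|\mu_k\|\ \ge\ J(\pi^*)-\frac DK.$$

*If $\Pi$ contains all policies, then also, for every task $e$,*

$$\frac1K\sum_{k=0}^{K-1}\mu_k(e)\ \ge\ p(e)\Big(V^*(e)-\frac DK\Big).$$

The additional data $\mu_k-x_k$ may be relabeled, mislabeled or adversarial. Only its weight enters the bound.

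The lemma also says what standard OCBC accomplishes. At $\lambda=1$, $\mu_k(e)$ is the probability that outcome $e$ occurs. In the long run, OCBC therefore produces every outcome at least as often as an optimal policy produces it on request. It does not ensure that the outcome occurs in the episodes that requested it.

### 3.2 How suboptimal can OCBC be?

For weighted OCBC, $\|\mu_k\|=1-(1-\lambda)L(\pi_k)$. When $\lambda<1$, a bound on the weight is thus a bound on the failure probability.

**Theorem 3.2.** *In every environment, for every $\lambda\in[0,1]$ and $K\ge1$, Algorithm 1 satisfies*

$$\text{(a)}\qquad (1-\lambda)\,\frac1K\sum_{k=0}^{K-1}L(\pi_k)\ \le\ L^*+\frac DK.$$

*Moreover, for every task with $p(e)>0$,*

$$\text{(b)}\qquad \frac1K\sum_{k=1}^{K}V(\pi_k,e)\ \ge\ \rho_e\Big(V^*(e)-\frac DK\Big),\qquad \rho_e=\frac{p(e)}{p(e)+\lambda(1-p(e))}.$$

Each average is attained by a single policy, the uniform mixture of the iterates involved. Neither factor can be improved, even in bandits.

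**Proposition 3.3.** *Fix $\lambda\in(0,1]$.*

*(a) Among bandit problems with a given $L^*\in(0,1)$, the supremum of the long-run failure probability of Algorithm 1 is $\min\{1,L^*/(1-\lambda)\}$. This is read as $1$ when $\lambda=1$.*

*(b) For every value of $p(e)\in(0,1)$, there is a bandit problem with $V^*(e)=1$ and $V(\pi_k,e)\to\rho_e$.*

These results have four consequences.

- **Shortest paths.** With $\lambda=1/2$, the long-run cost in Eq. 1 is at most twice the optimum, for every discount factor.
- **Solvable tasks.** If $L^*=0$ and $\lambda<1$, then $\sum_{k\ge0}L(\pi_k)\le D/(1-\lambda)$. In particular, the success probability of the last iterate tends to one.
- **Exact optimality.** Lemma 3.1 allows $\lambda$ to vary. With $\lambda_k=1/(k+1)$, the average failure probability is at most $L^*+(D+1+\log K)/K$.
- **Standard OCBC.** At $\lambda=1$, the worst-case fraction of the optimum is $\rho_e=p(e)$. A rarely commanded task can be nearly lost, but a task commanded half the time keeps half of its optimal success rate.

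### 3.3 OCBC can fail without memory

Markov policies suffice for optimal control of an MDP, so one might expect them to suffice here. They do not.

**Proposition 3.4.** *For every $\lambda\in(0,1]$ and $\delta\in(0,1)$, there is an MDP with three states, horizon two, two equally likely tasks and $L^*=0$, in which Algorithm 1 restricted to Markov policies has $J(\pi_k)\le\delta$ for all $k$.*

A Markov policy pools all routes into a state. Accidents arriving by one route can then teach a poor action on a second route, so that the second route never looks worth taking. A sequence model keeps the routes apart. Closure under mixing is the property that matters: by Lemma 3.1, Theorem 3.2(a) holds for any class with this property, with $L^*$ replaced by the best failure probability in the class. Mixtures of Markov policies are one example.

### 3.4 Relationship with EM policy search and log-optimal investment

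At $\lambda=0$, Algorithm 1 is EM policy search, also called reward-weighted regression or success conditioning [13, 14, 15]. Štrupl et al. [16] prove its convergence. Brun and Sun [17] obtain rates from a telescoping product of policy ratios at each state. Both analyses use monotone improvement, which relabeling destroys. We telescope over whole episodes and do not need monotonicity.

The closest analysis of $\lambda=1$ is that of Štrupl et al. [11], who study stability near deterministic dynamics and also relate the two endpoints. Unequal weights for hindsight data have been used before, both in value-based methods [18] and with learned advantages [9]. Our weight depends only on whether the command was met.

Our one-step inequality is a smoothed form of the optimality condition for log-optimal portfolios [19]. In a bandit with $\lambda=1$, the average policy in fact follows Cover's portfolio algorithm [20]. For intuition, the relabeled term of the objective acts as a logarithmic barrier, and Lemma 3.1 resembles the fact that a barrier method's duality gap is the total barrier weight. Unlike log-barrier bounds for Markov policies [21], it involves no distribution mismatch coefficient.

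## 4 Weighted OCBC with Finite Data

With exact updates, the best bound is at $\lambda=0$. With finite data, that choice can leave nothing to imitate, because success on command is rare when there are many tasks. We now quantify what relabeling provides.

Let $\beta$ be an exploration policy that ignores the command, and let $b(\tau)=\beta(\tau)P(\tau)$ be its episode distribution. For a comparator $\pi^*$ and $C\ge1$, define

$$L_C(\pi^*)=1-\sum_\tau\min\{x^{\pi^*}(\tau),\,C\,b(\tau)\}.$$

This is the failure probability of $\pi^*$ when its poorly covered successes are counted as failures. It equals $L(\pi^*)$ if

$$p(o(\tau))\,\pi^*[\tau]\le C\,\beta(\tau)\quad\text{for all }\tau.\tag{2}$$

Coverage conditions are common in policy optimization (see, e.g., [22]). The benefit of relabeling is the factor $p(o(\tau))$ in Eq. 2. For uniform commands, it makes $C$ smaller by a factor $|\mathcal E|$ than the constant needed to cover each task separately.

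### 4.1 Inexact imitation

We say that the learner has *excess loss $\varepsilon$* if, in every round, $\mathcal F(\pi_{k+1};\mu_k)$ is finite and no mixture of $\pi_{k+1}$ with $\pi^*$ scores more than $\varepsilon$ higher. This holds for any model whose loss is within $\varepsilon$ of Bayes-optimal. It also holds for an $\varepsilon$-maximizer over a class that contains $\pi^*$ and is closed under mixing.

**Theorem 4.1.** *Run weighted OCBC from any $\pi_0$, with excess loss $\varepsilon$.*

*(a) Let $\lambda>0$, and let $\beta$ be $\pi_0$ run on a command drawn from $p$. Let $\delta\in(0,1]$ and $B=3+\log(2C/\lambda)$. If $\varepsilon\le\delta e^{-B/\delta}$, then some $k\le\lceil B/\delta\rceil$ satisfies*

$$(1-\lambda)L(\pi_k)\le L_C(\pi^*)+3\delta.$$

*(b) Let $\beta$ be arbitrary, and also imitate its relabeled episodes with weight $\alpha>0$, so that $\mu_k=x_k+\lambda f_k+\alpha b$. Then*

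$$(1-\lambda)\,\frac1K\sum_{k=0}^{K-1}L(\pi_k)\le L_C(\pi^*)+\alpha+\frac{C\varepsilon}{2\alpha}+\frac{\log(1+C/\alpha)}{K}.$$

The horizon and the number of tasks enter only through $C$ and $\varepsilon$. Part (b) is a bias-variance tradeoff: relabeled data costs its weight $\alpha$, and limits the effect of learning errors to $C\varepsilon/(2\alpha)$. The best $\alpha$ makes their sum $\sqrt{2C\varepsilon}$.

### 4.2 How many episodes are needed?

We can remove the assumption on the learner by imitating one episode at a time. Let $\pi^1,\dots,\pi^N$ be any $N\ge2$ policies. We fit a mixture of them with the Soft-Bayes update of Orseau et al. [23]. Related updates give bandit algorithms without importance weights [24].

> **Algorithm 2: Online weighted OCBC.** Start with uniform weights $w_1$. For $t=1,\dots,T$, let $\pi_t$ be the mixture with weights $w_t$.
>
> 1. With probability $1/2$, run $\pi_t$ on a command $e\sim p$, and set $\omega=1$ for a success and $\omega=\lambda$ for an accident. Otherwise run $\beta$ and set $\omega=\alpha$.
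> 2. If the resulting episode has $\pi_t[\tau]>0$, set
> $$w_{t+1}(i)=w_t(i)\Big(1-\eta\omega+\eta\omega\,\frac{\pi^i[\tau]}{\pi_t[\tau]}\Big).$$
> Otherwise keep the weights.
>
> Return the uniform mixture $\bar\pi$ of $\pi_1,\dots,\pi_T$.

**Theorem 4.2.** *Let $T\ge C\log N$, $\alpha=\sqrt{C\log N/T}$ and $\eta=2\alpha/(C+2\alpha)$. In every environment,*

$$(1-\lambda)\,\mathbb E\,L(\bar\pi)\le\min_i L_C(\pi^i)+2\sqrt{\frac{C\log N}{T}}.$$

*In particular, $\lambda=\alpha$ gives $\mathbb E\,L(\bar\pi)\le\min_iL_C(\pi^i)+3\sqrt{C\log N/T}$.*

No realizability assumption is needed. A standard bandit construction (Appendix A.5) shows that no algorithm can improve this rate by more than a factor $O(\sqrt{\log C})$, even with a single task.

### 4.3 What if no exploration policy is given?

In a finite MDP, the policies learned for earlier goals can provide the exploration for later ones. Consider an MDP with $M$ states arranged in layers $\mathcal S_0,\dots,\mathcal S_H$, at least two actions, and one task for visiting each state. We use the backward schedule of PSDP [25] with a layer-by-layer policy cover [26].

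For $j=1,\dots,H$ and then $t=j-1,\dots,0$, learn $\pi(\cdot\mid s,e)$ for $s\in\mathcal S_t$ and $e\in\mathcal S_j$ by running Algorithm 2, with $\lambda=\alpha$, on the following problem.

- The initial state is the one reached at layer $t$ by commanding a uniformly random goal in $\mathcal S_t$.
- The command is uniform on $\mathcal S_j$, and the outcome is the state reached in that layer.
- The candidate policies choose the first action from a table $\mathcal S_t\times\mathcal S_j\to\mathcal A$ and then follow the policy already learned.
- The policy $\beta$ takes a uniform first action and then follows the learned policy for a uniform goal in $\mathcal S_j$.

The weights over tables remain a product distribution. Each update therefore just moves $\pi(\cdot\mid s,o(\tau))$ a fraction $\eta\omega$ of the way toward the action taken.

**Corollary 4.3.** *For $\delta\in(0,1)$, this procedure uses $O(H^2M^8|\mathcal A|\log|\mathcal A|/\delta^4)$ episodes and polynomial time, and returns a Markov policy with $\mathbb E\max_e\,[V^*(e)-V(\pi,e)]\le\delta$.*

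Proposition 3.4 does not apply, because each stage trains a single decision. The polynomial is far from the best known for tabular RL. The corollary shows that imitation updates alone can explore and optimize in every finite MDP of this form.

## 5 Examples

Our examples address three questions. **First**, are the factors in Theorem 3.2 exact? **Second**, can an intermediate $\lambda$ succeed where both endpoints fail? **Third**, why do Markov policies fail? Throughout, $\bot$ is an outcome that is never commanded.

**A bandit with a lottery (proof of Proposition 3.3(a)).** The upper bound follows from Theorem 3.2. For the lower bound, let $q=\min\{\lambda,1-L^*\}$ and $w=L^*/(1-q)\le1$, and take an integer $M\ge1/q$. Task $0$ has probability $1-w$, and tasks $1,\dots,M$ have probability $w/M$ each. The actions are as follows.

- Action $a_0$ always yields outcome $0$.
- Action $a_i$, for $i\ge1$, yields outcome $i$ with probability $q$, and $\bot$ otherwise.
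- A lottery action yields a uniform outcome in $\{1,\dots,M\}$.

The optimal failure probability is $w(1-q)=L^*$.

For $k\ge1$, task $0$ plays $a_0$. By symmetry, each task $i\ge1$ plays $a_i$ with a common probability $t_k\in(0,1)$ and the lottery otherwise. Among episodes with outcome $i$, action $a_i$ has weight $\frac wM t_kq$ and the lottery has weight $\frac wM(1-t_k)\frac{1+\lambda(M-1)}M$. Hence

$$\frac{t_{k+1}}{1-t_{k+1}}=\frac{q}{\lambda+(1-\lambda)/M}\cdot\frac{t_k}{1-t_k}.\tag{3}$$

The multiplier is below one, so $t_k\to0$ and $L(\pi_k)\to w(1-1/M)$. Since $w=\min\{1,L^*/(1-\lambda)\}$, letting $M\to\infty$ completes the proof. ∎

**A bandit with two actions (proof of Proposition 3.3(b)).** There are two tasks, $e$ and $e'$. Write $p=p(e)$ and $\rho=\rho_e<1$. One action always yields $e$. The other yields $e$ with probability $\rho$, and $e'$ otherwise. For $k\ge1$, task $e'$ always plays the second action. If task $e$ plays the first with probability $t_k$, then

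$$t_{k+1}=\frac{pt_k}{pt_k+\rho\,[\,p(1-t_k)+\lambda(1-p)\,]}=\frac{t_k}{1+(1-\rho)t_k}.$$

So $t_k\to0$ and $V(\pi_k,e)\to\rho$. ∎

**Both endpoints can fail.** Take the lottery bandit with $w=1$, $q=0.9$ and $M$ large. By Eq. 3, standard OCBC converges to the lottery, while $\lambda=1/2$ converges to the optimal policy. The uniform policy satisfies Eq. 2 with $C=2$, so at $\lambda=1/2$ the accuracy required by Theorem 4.1(a) is independent of $M$.

At $\lambda=0$, the uniform policy succeeds with probability at most $2/M$, so its entire loss is at most $(2/M)\log(M+2)$. For any fixed $\varepsilon>0$ and large $M$, a learner with excess loss $\varepsilon$ may return the uniform policy forever.

**A two-step MDP (proof of Proposition 3.4).** Let $v=\delta/2$, and choose $\kappa\le\lambda v/21$ with $1/\kappa$ a positive integer. The tasks are $1$ and $2$. The start state has two actions for each $i\in\{1,2\}$.

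- Action $d_i$ moves to state $s_i$.
- Action $u_i$ ends with outcome $i$ with probability $v$, moves to $s_{3-i}$ with probability $\kappa$, and otherwise ends with $\bot$.

At $s_i$, the action *good* yields outcome $i$. The action *bad* yields outcomes $1$ and $2$ with probability $\kappa$ each, and $\bot$ otherwise. Playing $d_i$ and then *good* shows that $L^*=0$.

The initial policy plays each $d_i$ with probability $\kappa^3/2$, each $u_i$ with probability $(1-\kappa^3)/2$, and *good* with probability $\kappa^2$. Duplicating actions makes this the uniform policy on $2/\kappa^3$ actions, and does not change the recursion for the total probabilities.

The iterates are symmetric in the two tasks. Let $U,U',W,W'$ be the probabilities that task $1$ plays $u_1,u_2,d_1,d_2$. Let $G,G'$ be its probabilities of *good* at $s_1,s_2$. We show by induction that

$$U\ge1/3,\qquad W+W'\le\kappa^3,\qquad G,G'\le\kappa.\tag{4}$$

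This holds initially. Under Eq. 4, either task obtains outcome $1$ from either second state with probability at most $2\kappa$. Omit the common factor $p(e)=1/2$. Among episodes with outcome $1$, action $u_1$ then has weight at least $v/3$, action $u_2$ has weight at most $2\kappa^2$, and $d_1,d_2$ together have weight at most $4\kappa^4$. The next iterate therefore has

$$U'\le6\kappa^2/v,\qquad W+W'\le12\kappa^4/v\le\kappa^3,\qquad U\ge1/3.$$

It also has $G'=0$, since at $s_2$ only *bad* yields outcome $1$, and it does so with positive weight.

It remains to bound $G$. The first update gives $G=\kappa^2/(\kappa^2+\kappa(1-\kappa^2))\le\kappa$. In later rounds, task $1$ reaches $s_1$ with probability $W+\kappa U'\le7\kappa^3/v$. Task $2$ reaches $s_1$ with probability at least $\kappa U\ge\kappa/3$, and always plays *bad* there. The updated value of $G$ is thus at most

$$\frac{(7\kappa^3/v)\,G}{\lambda(\kappa/3)\kappa}=\frac{21\kappa}{\lambda v}\,G\le G.$$

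This proves Eq. 4, which gives $J(\pi_k)\le v+2\kappa\le\delta$. ∎

## 6 Conclusion

We set out to find how far imitating relabeled experience can fall short of optimal control. For policies with memory, the shortfall is at most the weight given to accidents. This yields the exact worst case for standard OCBC and a constant-factor guarantee whenever accidents are discounted. With a small weight on relabeled data, imitation also attains a nearly minimax sample complexity that does not depend on the number of tasks.

One limitation is that our guarantees concern the average or the best iterate, except when $L^*=0$. We do not prove that the iterates converge. A second is that the coverage condition in Sec. 4 concerns whole episodes, so $C$ can be exponential in the horizon for an uninformed exploration policy. In addition, Theorem 4.1(a) requires accuracy exponential in $1/\delta$, and Algorithm 2 takes time linear in $N$ for an unstructured class. Finally, we have not run experiments, and the best $\lambda$ for neural sequence models remains an empirical question.

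## A Analysis

Any sum below that involves weights $z$ runs over the episodes with $z(\tau)>0$. We usually omit the argument $\tau$.

### A.1 One step of imitation

**Lemma A.1.** *Let $\|\mu\|<\infty$, and suppose that $\pi[\tau]>0$ wherever $\mu(\tau)>0$. Let $0\le z\le x^{\pi^*}$, $c>0$ and $\eta=2c/(1+2c)$. Define*

$$\Delta=\sum_{\tau:\,\mu(\tau)>0}\mu(\tau)\log\Big(1-\eta+\eta\,\frac{\pi^*[\tau]}{\pi[\tau]}\Big).$$

*Then*

$$\sum\frac{\mu\,z}{x^\pi+cz}\le\|\mu\|+\frac{\Delta}{2c}.$$

*Proof.* Let $r=\pi^*[\tau]/\pi[\tau]$. For $u\ge0$ we have $2u/(2+u)\le\log(1+u)\le u$. Therefore

$$\log(1-\eta+\eta r)=\log(1+2cr)-\log(1+2c)\ge2c\Big(\frac r{1+cr}-1\Big).$$

Where $\mu$ and $z$ are both positive, $r=x^{\pi^*}/x^\pi\ge z/x^\pi$, and hence $r/(1+cr)\ge z/(x^\pi+cz)$. On the rest of the support of $\mu$, use $r/(1+cr)\ge0$. Multiply by $\mu$ and sum. ∎

When $\mathcal F(\pi;\mu)$ is finite, $\Delta$ is the gain in $\mathcal F$ from mixing $\pi^*$ into $\pi$ with probability $\eta$.

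### A.2 Proof of Lemma 3.1 and Theorem 3.2

The proof has three steps. We bound the total weight, then the weight of each outcome, and finally convert weights into success probabilities.

**Step 1.** Take $z=x^{\pi^*}$. Every $x_k$ is positive on the support of $z$. Indeed, this holds for the uniform policy, and $\mu_k(\tau)\ge x_k(\tau)>0$ forces $\pi_{k+1}[\tau]>0$ because the objective is finite.

Since $\Pi$ is closed under mixing, Lemma A.1 applies to $\mu_k$ and $\pi_{k+1}$ with $\Delta\le0$. Letting $c\downarrow0$, monotone convergence gives

$$\|\mu_k\|\ge\sum z\,\frac{\mu_k}{x_{k+1}}\ge\sum z\,\frac{x_k}{x_{k+1}}.$$

For each episode in these sums, the AM–GM inequality and $\pi_K[\tau]\le1$ give

$$\frac1K\sum_{k=0}^{K-1}\frac{x_k}{x_{k+1}}\ge\Big(\frac{\pi_0[\tau]}{\pi_K[\tau]}\Big)^{1/K}\ge|\mathcal A|^{-|\tau|/K}\ge1-\frac{|\tau|\log|\mathcal A|}K.$$

Now use $\|z\|=J(\pi^*)$ and $\sum z\,|\tau|\le H$. This proves the first claim of Lemma 3.1. Theorem 3.2(a) follows by substituting $\|\mu_k\|=1-(1-\lambda)L(\pi_k)$ and taking the supremum over $\pi^*$.

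**Step 2.** The objective is a sum over outcomes, and the term for $e$ involves only $\pi(\cdot\mid\cdot,e)$. A maximizer over all policies therefore maximizes each term. Repeat Step 1 with $\mu_k$ and $z$ restricted to episodes with outcome $e$. Now $\|z\|=p(e)V(\pi^*,e)$ and $\sum z\,|\tau|\le p(e)H$. This proves the second claim of Lemma 3.1.

**Step 3.** Fix $e$ and let $n=p(e)+\lambda(1-p(e))$. Let $\sigma$ be the mixture that runs $\pi_k$ on command $e$ with probability $p(e)/n$, and on each $e'\ne e$ with probability $\lambda p(e')/n$. On episodes with outcome $e$, we have $\mu_k(\tau)=n\,\sigma(\tau)P(\tau)$.

The policy $\sigma$ is a candidate for task $e$. Its objective is finite, since $\mathbb E_\sigma[-\log\sigma(\tau)]\le D$. Optimality of $\pi_{k+1}$ and $\log u\le u-1$ give

$$0\le\sum_{\tau:\,o(\tau)=e,\ \mu_k(\tau)>0}\sigma(\tau)P(\tau)\log\frac{\pi_{k+1}[\tau]}{\sigma(\tau)}\le V(\pi_{k+1},e)-\frac{\mu_k(e)}n.$$

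Averaging over $k$ and applying Step 2 proves Theorem 3.2(b). ∎

### A.3 Proof of Theorem 4.1

Let $z=\min\{x^{\pi^*},Cb\}$ and $Z=\|z\|=1-L_C(\pi^*)$. Both claims are trivial if $Z=0$, so assume $Z>0$. For a constant $c>0$ chosen below, define

$$y_k=x_k+cz,\qquad\Phi_k=\sum z\log\frac z{y_k}.$$

Jensen's inequality and $y_k\ge cz$ give

$$Z\log\frac Z{1+cZ}\le\Phi_k\le Z\log\frac1c.\tag{5}$$

Lemma A.1 with $\Delta\le\varepsilon$, and the inequality $u\ge1+\log u$, give respectively

$$\sum z\,\frac{\mu_k}{y_{k+1}}\le\|\mu_k\|+\frac\varepsilon{2c},\qquad\sum z\,\frac{y_k}{y_{k+1}}\ge Z+\Phi_{k+1}-\Phi_k.\tag{6}$$

**Part (a).** Take $c=e^{-B/\delta}$, so that $\varepsilon/(2c)\le\delta/2$. Since $\mu_k\ge x_k=y_k-cz$, Eq. 6 implies

$$Z-\|\mu_k\|\le\Phi_k-\Phi_{k+1}+\frac\delta2+\sum\frac{cz^2}{y_{k+1}}.$$

We bound the last sum by the potential itself. For $0<u\le1/c$, concavity gives

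$$cu\log(1+1/c)\le\log(1+u)\le\log u+1/u.$$

Apply this with $u=z/y_k$, multiply by $z$ and sum. Writing $\Psi_k=\Phi_k+2$, and using $\log(1+1/c)\ge B/\delta$ and $\sum y_k\le2$, we obtain

$$0\le\frac B\delta\sum\frac{cz^2}{y_k}\le\Psi_k.$$

Consequently,

$$Z-\|\mu_k\|\le\Psi_k-(1-\delta/B)\,\Psi_{k+1}+\delta/2.\tag{7}$$

Relabeling controls the potential after the first round. We have $\mu_0\ge\lambda b\ge\lambda z/C$, so Eq. 6 gives $\sum z^2/y_1\le2C/\lambda$. By Jensen's inequality,

$$\Phi_1\le Z\log\frac{2C}{\lambda Z}\le\log\frac{2C}\lambda+1,$$

and so $\Psi_1\le B$.

Suppose that $\Psi_k\le B$ and $Z-\|\mu_k\|>3\delta$. Then Eq. 7 gives

$$(1-\delta/B)\Psi_{k+1}<\Psi_k-2\delta\le(1-\delta/B)\Psi_k-\delta,$$

so $\Psi_{k+1}<\Psi_k-\delta$. Because $\Psi$ is nonnegative, this cannot happen in all of the rounds $k=1,\dots,\lceil B/\delta\rceil$. In one of them $Z-\|\mu_k\|\le3\delta$, which is the claim.

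**Part (b).** Take $c=\alpha/C$. Then $\mu_k\ge x_k+\alpha b\ge y_k$, and Eq. 6 gives

$$Z-\|\mu_k\|\le\Phi_k-\Phi_{k+1}+\frac{C\varepsilon}{2\alpha}.$$

By Eq. 5,

$$\Phi_0-\Phi_K\le Z\log\Big(1+\frac1{cZ}\Big)\le\log\Big(1+\frac1c\Big),$$

since the middle expression increases in $Z$. Average over $k$ and substitute $\|\mu_k\|=1-(1-\lambda)L(\pi_k)+\alpha$. ∎

### A.4 Proof of Theorem 4.2

Fix $\pi^*=\pi^i$. Define $z$ and $Z$ as above, and let $c=\alpha/C$, so that $\eta=2c/(1+2c)$. The mixture weights stay positive because $\eta\omega<1$. Hence $\pi_t[\tau]>0$ on the support of $z$.

Let $\mu_t$ be $x_t+\lambda f_t+\alpha b$, restricted to episodes with $\pi_t[\tau]>0$. Apply Lemma A.1 to $\mu_t$ and $\pi_t$, and call the resulting gain $\Delta_t$. Since $\mu_t\ge x_t+cz$ on the support of $z$,

$$Z\le1-(1-\lambda)L(\pi_t)+\alpha+\frac{\Delta_t}{2c}.\tag{8}$$

For $\omega\in[0,1]$, concavity gives $\log(1-\eta\omega+\eta\omega r)\ge\omega\log(1-\eta+\eta r)$. Given the past, the expected weight that step $t$ places on an episode with $\pi_t[\tau]>0$ is $\mu_t(\tau)/2$. Thus

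$$\mathbb E\Big[\log\frac{w_{t+1}(i)}{w_t(i)}\ \Big|\ \text{past}\Big]\ge\frac{\Delta_t}2.$$

Since $w_1(i)=1/N$ and $w_{T+1}(i)\le1$, we get $\sum_t\mathbb E\Delta_t\le2\log N$. Averaging Eq. 8 yields

$$(1-\lambda)\,\mathbb E\,L(\bar\pi)\le L_C(\pi^i)+\alpha+\frac{C\log N}{\alpha T}.$$

Substituting $\alpha$ proves the first claim. The second follows from $L\le(1-\lambda)L+\lambda$. ∎

### A.5 The rate in Theorem 4.2 is nearly optimal

We include the standard argument [27] for completeness. Take integers $C\ge2$, $d\ge1$ and $T\ge Cd$, and let $\theta=\sqrt{Cd/(32T)}$. There is one task, one step, $d$ equally likely initial states and $C$ actions. In each state, an independently and uniformly chosen action succeeds with probability $1/2+\theta$, and the others with probability $1/2$. The $N=C^d$ deterministic policies all satisfy Eq. 2 for uniform $\beta$.

Fix a state $s$ and the best actions in the other states. Let $Q_a$ be the law of a learner's data when $a$ is best at $s$, and let $Q_0$ be the law when no action at $s$ is favored. Let $n_a$ be the expected number of plays of $a$ at $s$ under $Q_0$. Then $\sum_an_a=T/d$ and $\mathrm{KL}(Q_0\,\|\,Q_a)\le4\theta^2n_a$. By Pinsker's and Jensen's inequalities, the learner's output $\hat\pi$ satisfies

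$$\frac1C\sum_a\mathbb E_{Q_a}\hat\pi(a\mid s)\le\frac1C+\theta\sqrt{\frac{2T}{Cd}}\le\frac34.$$

Its expected suboptimality is therefore at least $\theta/4\ge\frac1{23}\sqrt{C\log N/(T\log C)}$. ∎

### A.6 Proof of Corollary 4.3

We first bound the one-step errors, and then handle rarely visited states by truncation, as in [28]. Let $Q(s,a,e)$ and $V(s,e)$ be the value functions of the returned policy for reaching $e$. For $s$ in a layer before that of $e$, let

$$g(s,e)=\max_aQ(s,a,e)-V(s,e)\ge0.$$

**Step 1.** In stage $(t,j)$, Eq. 2 holds with $C=|\mathcal A|$, and $\log N\le M^2\log|\mathcal A|$. With $T$ episodes per stage, Theorem 4.2 bounds the expected gap to the best table by

$$\xi=3M\sqrt{|\mathcal A|\log|\mathcal A|/T}.$$

This gap is the mean of $g(s,e)$ over the stage's initial state and command. The pair $(s,e)$ has probability at least $V(\pi,s)/(|\mathcal S_t||\mathcal S_j|)$. Define $G_e=\sum_sV(\pi,s)\,g(s,e)$ and $G=\sum_eG_e$. Summing over stages gives $\mathbb EG\le M^2\xi$.

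**Step 2.** Fix $\theta>0$, and call $s$ *rare* if $V(\pi,s)<\theta$. Run any policy $\pi^*$ until it first meets a rare state or the layer of $e$. A step from $s$ raises $V(\cdot,e)$ by at most $g(s,e)$ in expectation, and each state is visited at most once. Hence

$$\Pr_{\pi^*}(\text{visit }e\text{ with no earlier rare state})\le V(\pi,e)+\sum_{s\text{ not rare}}g(s,e)\le V(\pi,e)+\frac{G_e}\theta.$$

Summing over rare $e$ shows that any policy visits a rare state with probability at most $M\theta+G/\theta$. Combining the two bounds, every task satisfies

$$V^*(e)-V(\pi,e)\le M\theta+2G/\theta.$$

Minimizing over $\theta$ and taking expectations gives

$$\mathbb E\max_e\,[V^*(e)-V(\pi,e)]\le\sqrt{8M^3\xi}.$$

This is at most $\delta$ for $T=\lceil576M^8|\mathcal A|\log|\mathcal A|/\delta^4\rceil$, and there are at most $H^2$ stages. ∎
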